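\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Lap}{\operatorname{Tr}\nabla^2}
\newcommand{\rmax}{\rho_{\max}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[When to spend all of it]{When to spend all of it: budget saturation for general losses in private learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A privacy budget limits how little noise private gradient descent may use, but on a nonconvex loss less noise need not be better. Biccari and Song proved that optimal noise schedules spend the whole budget when the terminal loss is the squared distance to the noiseless iterate, and left other losses open. We attach to a general loss a critical budget up to which every local minimizer saturates the constraint, whatever the dynamics. For coercive losses this threshold is exact, and it is infinite precisely when the loss is subharmonic. We then show that the threshold disappears when the terminal loss is the one being trained. For any smooth Lipschitz loss with weight decay, with no convexity assumption, every global minimizer saturates once the step is small and the horizon long. If no critical point has zero Hessian, the same step and horizon serve all budgets. We also bound the marginal value of privacy from below, with the dependence on budget and dimension that holds for quadratic losses.
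\end{abstract}

\maketitle

\section{Introduction}

Differentially Private Stochastic Gradient Descent (DP-SGD) protects training records by adding Gaussian noise to bounded gradients \cite{abadi}. Under zero-Concentrated Differential Privacy (zCDP) \cite{bun}, each iteration is charged in inverse proportion to its noise variance, and the charges may add up to at most a given budget.

Biccari and Song \cite{BS} treat the choice of the variances as an open-loop control problem. Their central result, \cite[Theorem 3.2]{BS}, is \emph{budget saturation}: if the objective is the mean squared distance to the noiseless final iterate, a locally optimal schedule leaves no budget unused. This is what allows them to restrict the search to a simplex and to apply mirror descent there.

That distance is a surrogate for utility, and they point out that their argument does not cover arbitrary terminal losses. The obstruction is real. Noise can push an iterate off a saddle or out of a poor basin, so an optimal schedule might use more noise than privacy requires. We therefore ask:
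\begin{quote}
\emph{for which terminal losses must an optimal schedule spend the entire budget, and is a nonconvex training loss one of them?}
\end{quote}

\subsection{Problem formulation and scope}

We use the model of \cite{BS}. Given $\theta_0\in\RR^d$, design maps $g_t:\RR^d\to\RR^d$, step sizes $\eta_t>0$ and sensitivity bounds $\Delta_t>0$, a schedule $u\in(0,\infty)^T$ generates
\begin{equation}\label{eq:dyn}
\theta_{t+1}=G_t(\theta_t)+\sqrt{s_t}\,\xi_t,\qquad G_t(\theta):=\theta-\eta_tg_t(\theta),\qquad s_t:=\eta_t^2\Delta_t^2u_t,\qquad 0\le t<T,
\end{equation}
where the $\xi_t\sim\mathcal N(0,I_d)$ are independent. Step $t$ has zCDP charge $q_t:=1/(2u_t)$. For a terminal loss $L$, the allocation problem is
\begin{equation}\label{eq:problem}
V(\rmax):=\inf\{J(u):\rho(u)\le\rmax\},\qquad J(u):=\E L(\theta_T),\qquad \rho(u):=\sum_{t=0}^{T-1}q_t .
\end{equation}
A schedule \emph{saturates} if $\rho(u)=\rmax$ and \emph{has slack} if $\rho(u)<\rmax$. As in \cite{BS}, the design maps and the loss are chosen independently of the sensitive data, so solving \eqref{eq:problem} costs no privacy. The case treated in \cite[Theorem 3.2]{BS} is the tracking loss $L(\theta)=\norm{\theta-\theta^\star}^2$, with $\theta^\star$ the noiseless final iterate.

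\subsection{Related work and positioning}

\subsubsection{Temporal privacy allocation}
To our knowledge, \cite[Theorem 3.2]{BS} is the strongest earlier saturation result for the exact objective under nonlinear dynamics. Hong, Wang and Zhou \cite{hong} minimize an upper bound on the training loss under the Polyak--\L ojasiewicz condition. Their bound increases in every variance, so it cannot register any benefit of noise. Alvim et al.\ \cite{alvim} show, in a different setting, that weaker privacy can lower utility. Table~\ref{tab} compares the results on allocation.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Result & Terminal criterion & Dynamics & Budgets & Minimizers\\
\midrule
\cite{hong} & upper bound on the loss & gradient descent & all & of the bound\\
\cite{BS} & quadratic tracking & general & all & local\\
Theorem~\ref{thm:critical} & general loss & general & $\rmax\le\rho_*(L)$, sharp & local\\
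Corollary~\ref{cor:subharmonic} & subharmonic loss & general & all & local\\
Theorem~\ref{thm:training} & nonconvex training loss & SGD, small $\eta$, large $T$ & all & global\\
\bottomrule
\end{tabular}
\medskip
\caption{Settings in which optimal schedules saturate the budget.}\label{tab}
\end{table}

\subsubsection{Optimal control perspective}
Gao, Xu and Zhou \cite{gao} study feedback control of the temperature of a Langevin diffusion, without a privacy constraint. Our proof of Theorem~\ref{thm:price} shifts a schedule in time by one step. It is modelled on the classical variation which shows that the Hamiltonian vanishes when the horizon is free \cite{pontryagin}.

\subsubsection{Probabilistic methodology}
Lemma~\ref{lem:shift} is the shift Harnack argument of Wang \cite{wang}, developed in discrete time by Altschuler and Chewi \cite{AC}. We apply it with unequal variances and observe that its constant is a privacy charge. Lemma~\ref{lem:remove} uses the reflection coupling of Lindvall and Rogers \cite{LR}; see also \cite{eberle,EM}. Lemma~\ref{lem:anneal} follows the standard use of Langevin dynamics for global optimization \cite{RRT}. Perturbing the last variance is the idea of \cite{BS}, and our comparison schedule is the square-root allocation of \cite{hong} and \cite[Proposition 4.5]{BS}.

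\subsection{Main contributions}
\begin{itemize}
\item[1.] \emph{An exact criterion for general dynamics.} We identify the largest budget at which a given coercive loss forces saturation for all design maps (Theorem~\ref{thm:critical}). Saturation at every budget characterizes subharmonic losses, a class that contains the tracking loss, all convex losses and many nonconvex ones.
\item[2.] \emph{Saturation for nonconvex training losses.} When the dynamics are SGD on the terminal loss, with small steps and a long horizon, global minimizers saturate beyond that threshold as well (Theorem~\ref{thm:training}).
\item[3.] \emph{A lower bound on the marginal value of privacy.} Under explicit conditions on step and horizon, we bound the multiplier of the budget constraint from below by a quantity that depends on neither (Theorem~\ref{thm:price}).
\end{itemize}

\subsection{Notation}
We write $\norm\cdot$ for the Euclidean and operator norms, $\norm\cdot_F$ for the Frobenius norm, and $\norm X_{L^p}:=(\E\norm X^p)^{1/p}$. Since $\Delta$ denotes a sensitivity, the Laplacian is written $\Lap$. The heat semigroup is $P_sf(x):=\E f(x+\sqrt s\,\xi)$ with $\xi\sim\mathcal N(0,I_d)$. A continuous function $f$ is \emph{subharmonic} if $\Lap f\ge0$ in the sense of distributions, and \emph{coercive} if it tends to $+\infty$ at infinity.

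\subsection{Organization}
Section~\ref{sec:assumptions} lists the assumptions. Section~\ref{sec:general} treats general dynamics and Section~\ref{sec:training} treats training losses. Section~\ref{sec:conclusion} concludes. All proofs are in Appendices~\ref{app:general} and~\ref{app:training}.

\section{Analytical assumptions}\label{sec:assumptions}

The first two assumptions are all that Theorem~\ref{thm:critical}(i) needs.

\medskip\noindent\textbf{(A1) Linear growth.} \emph{The maps $g_t$ are measurable, and are either deterministic or random and independent of $(\xi_t)$. For some constant $c$, $\norm{g_t(\theta)}\le c(1+\norm\theta)$ for all $t$ and $\theta$.}

\medskip\noindent\textbf{(A2) Admissible loss.} \emph{The loss $L$ is continuous, nonconstant, bounded below and of polynomial growth.}

\medskip
The third ties the dynamics to the loss and is used in Section~\ref{sec:training}.

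\medskip\noindent\textbf{(A3) Training with weight decay.} \emph{We have $\eta_t\equiv\eta$ and $\Delta_t\equiv\Delta$. The maps $g_0,g_1,\ldots$ are independent, identically distributed, of class $C^1$ and independent of $(\xi_t)$. There are constants $\lambda,C,K,M>0$ and $\nu\ge0$ such that, for all $\theta,\theta'$,}
\begin{gather*}
\E g_t(\theta)=\nabla L(\theta),\qquad \E\norm{g_t(\theta)-\nabla L(\theta)}^2\le\nu^2,\\
\norm{g_t(\theta)-\lambda\theta}\le C,\qquad \norm{\nabla g_t(\theta)}\le K,\qquad \norm{\nabla g_t(\theta)-\nabla g_t(\theta')}\le M\norm{\theta-\theta'}.
\end{gather*}

Under (A3), $\nabla L$ inherits the last three bounds, $\lambda\le K$, and (A1)--(A2) hold.

\begin{remark}
Assumption (A3) covers $L(\theta)=\frac\lambda2\norm\theta^2+\frac1n\sum_{i=1}^n\ell(\theta,z_i)$ whenever the per-example losses have bounded derivatives of orders one to three and clipping is inactive. Batches may be resampled independently at each step, or be full, in which case $\nu=0$. For generalized linear models a clipped gradient is the gradient of a modified loss \cite{song}, so smooth clipping is also covered, with $L$ built from that loss. A general clipped field is not a gradient and is covered only by Section~\ref{sec:general}.
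\end{remark}

\section{Budget saturation for general dynamics}\label{sec:general}

\subsection{The critical budget of a terminal loss}

The last Gaussian perturbation replaces $L$ by $P_{s_{T-1}}L$, and the budget bounds $s_{T-1}$ from below. What matters is therefore how much smoothing makes $L$ subharmonic. Define
\begin{equation}\label{eq:critical}
s_*(L):=\inf\{s>0:\ \Lap P_sL\ge0\text{ on }\RR^d\},\qquad \rho_*(L):=\frac{\eta_{T-1}^2\Delta_{T-1}^2}{2s_*(L)}\in[0,\infty],
\end{equation}
with $\inf\emptyset=\infty$.

\begin{theorem}\label{thm:critical}
Fix $T\ge1$, $\theta_0$, the $\eta_t$ and $\Delta_t$, and a loss satisfying (A2).
\begin{enumerate}[(i)]
\item Let $\rmax\le\rho_*(L)$. For all design maps satisfying (A1), we have $\partial_{u_{T-1}}J(u)>0$ at every schedule with slack. Hence every local minimizer of \eqref{eq:problem} saturates.
\item Let $\rmax>\rho_*(L)$ and let $L$ be coercive. There are deterministic, smooth, globally Lipschitz design maps for which \eqref{eq:problem} has a global minimizer and
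\[
\inf\{J(u):\rho(u)=\rmax\}>V(\rmax).
\]
\end{enumerate}
\end{theorem}

In case (ii), no global minimizer saturates, and restricting the search to the exact-budget simplex loses a positive amount. For $T\ge2$ it is not enough to make the last noise useful, because unused budget could be spent earlier. The construction makes early expenditure harmful as well.

\begin{corollary}\label{cor:subharmonic}
Under (A2), $\rho_*(L)=\infty$ if and only if $L$ is subharmonic. In that case every local minimizer saturates, for all budgets and all design maps satisfying (A1). No other coercive loss satisfying (A2) has this property.
\end{corollary}

The tracking loss has Laplacian $2d$, which recovers the saturation theorem of \cite{BS}. Any function that is convex in each coordinate separately is also subharmonic. The corollary thus covers the nonconvex squared-error and cross-entropy objectives of deep linear networks and of matrix and tensor factorization.

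\begin{remark}
For subharmonic $L$, Theorem~\ref{thm:critical}(i) gives $\partial_{u_{T-1}}J>0$ everywhere. Saturation then holds with $\rho(u)$ replaced by any privacy functional that is continuous in $u_{T-1}$. One example is the least $\delta$ for which releasing only $\theta_T$ is $(\varepsilon,\delta)$-DP, with $\varepsilon$ fixed. Indeed, changing the last variance from $s$ to $s'$ changes this $\delta$ by at most $1+e^\varepsilon$ times the total variation distance between $\mathcal N(0,sI_d)$ and $\mathcal N(0,s'I_d)$.
\end{remark}

\subsection{Lipschitz dynamics}

When $0<s_*(L)<\infty$, the critical budget is of order $\eta_{T-1}^2$. Lipschitz dynamics preserve part of the smoothing done by earlier noise, which gives a threshold that survives as the steps shrink.

\begin{proposition}\label{prop:lipschitz}
Assume (A1), with every $g_t$ $K$-Lipschitz and $\Delta_t\ge\Delta>0$, and put $\tau:=\sum_t\eta_t$. Let $L=\frac\lambda2\norm\cdot^2+h$, where $\lambda>0$ and $h$ is $C$-Lipschitz. Every local minimizer of \eqref{eq:problem} saturates if
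\[
\rmax\le\frac{d\lambda^2\Delta^2}{2C^2(K+1/\tau)^2}.
\]
\end{proposition}

\section{Budget saturation for nonconvex training losses}\label{sec:training}

\subsection{Saturation at every budget}

The dynamics in Theorem~\ref{thm:critical}(ii) are not designed to minimize $L$. Our main result shows that, for dynamics that are, saturation returns at all budgets. Call $\theta$ a \emph{flat critical point} if $\nabla L(\theta)=0$ and the whole matrix $\nabla^2L(\theta)$ is zero.

\begin{theorem}\label{thm:training}
Fix $\theta_0$, a loss and a law of design maps satisfying (A3).
\begin{enumerate}[(i)]
\item For all $\Delta,\rmax>0$ there are $\bar\eta,\bar\tau>0$ such that, whenever
\[
\eta\le\bar\eta\qquad\text{and}\qquad \eta T\ge\bar\tau\log(1/\eta),
\]
problem \eqref{eq:problem} has global minimizers and all of them saturate.
\item If $L$ has no flat critical point, $\bar\eta$ and $\bar\tau$ can be chosen independently of $\Delta$ and $\rmax$. For such $\eta$ and $T$, the optimal value $V$ is strictly decreasing on $(0,\infty)$.
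\end{enumerate}
\end{theorem}

Part (i) assumes nothing about the landscape beyond (A3). Part (ii) still allows spurious local minima, saddles, local maxima and singular Hessians.

\begin{remark}
Some condition on the horizon is necessary. Take $d=1$ and $L(\theta)=\theta^2/2+2\cos\theta$, which has no flat critical point. Since $(P_sL)''=1-2e^{-s/2}\cos\theta$, we have $s_*(L)=2\log2$. With $g_t=L'$, $\theta_0=0$ and $T=1$, the objective $s_0/2+2e^{-s_0/2}$ is minimized at $s_0=2\log2$. The minimizer therefore has slack whenever $\rmax>\rho_*(L)$, however small $\eta$ is.
\end{remark}

\subsection{The marginal value of privacy}

Under (A3), every local minimizer $u$ has a Karush--Kuhn--Tucker multiplier $\mu\ge0$, with
\begin{equation}\label{eq:kkt}
\partial_{u_t}J(u)=\frac{\mu}{2u_t^2}\quad(0\le t<T),\qquad \mu\,(\rho(u)-\rmax)=0;
\end{equation}
see \cite[Theorem 3.5]{BS} and Lemma~\ref{lem:apriori}. It measures the gain from one more unit of budget. To bound it, set
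\begin{gather*}
\zeta:=\Delta\sqrt{\frac d{2\rmax}},\qquad R:=\frac{5C+\zeta}\lambda,\qquad \kappa^2:=\inf_{\theta}\left(\frac{\norm{\nabla^2L(\theta)}_F^2}{d}+M\norm{\nabla L(\theta)}\right),\\
\alpha:=\max\left\{\frac{\kappa^2}{K(5K+16MR)},\ \frac{C}{8KR}\exp\left(-\frac{50\,dK^2C^2}{\lambda^2\zeta^2}\right)\right\}.
\end{gather*}
Here $\zeta$ is the size of the gradient noise if the whole budget is spent on one query. Since $\norm{\nabla L}$ is coercive, $\kappa>0$ exactly when $L$ has no flat critical point. Evaluating at a minimizer of $L$ gives $\kappa\le K$, so $0<\alpha\le1/5$.

\begin{theorem}\label{thm:price}
Assume (A3), and suppose that
\begin{gather}
\eta\le\frac{2^{-15}\alpha^6}{K+MR},\qquad 16\,\eta K\nu^2\le\alpha^2\zeta^2,\label{eq:step}\\
\lambda\eta(T-1)\ge\frac{3dC^2}{\zeta^2}+\log\left(2+\frac{2\lambda\norm{\theta_0}}C\right)+4\log\frac{352\,\lambda R^2}{\eta\alpha^2\zeta^2}.\label{eq:horizon}
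\end{gather}
Then \eqref{eq:problem} has global minimizers. Each of them saturates, and its multiplier satisfies
\begin{equation}\label{eq:price}
\mu\ \ge\ \frac{\big(\E\norm{\nabla L(\theta_T)}^2\big)^2}{128\,Kd\Delta^2}\ \ge\ \frac{\alpha^4}{512}\,\frac{d\Delta^2}{K\rmax^2}.
\end{equation}
\end{theorem}

The proof compares a minimizer with a competitor built in three moves. We first enlarge some late variances, which frees budget at first-order price $\mu$. We spend the freed budget on one additional gradient step, which lowers the loss. Finally we delete a gradient step at the start, which a long run has forgotten. If $\mu$ were small, the competitor would be strictly better.

If $\kappa>0$ and $\zeta\le C$, then $\alpha\ge\kappa^2/(5K^2+96KMC/\lambda)$. The full-batch step condition and the prefactor in \eqref{eq:price} are then controlled by $\lambda,C,K,M,\kappa$ alone. The remaining factor is sharp: for $L=\frac K2\norm\cdot^2$ and $g_t=\nabla L$, formula \eqref{eq:sqrt} below gives $\mu=(1-(1-\eta K)^T)^2\,d\Delta^2/(4K\rmax^2)$.

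\subsection{Consequences for exact-budget optimization}

In Theorems~\ref{thm:training} and~\ref{thm:price} the set of global minimizers is compact, so their charges are bounded away from zero. As in \cite[Proposition 3.3]{BS}, they are therefore exactly the minimizers over the simplex $\{q:\sum_tq_t=\rmax,\ q_t\ge q_{\min}\}$ for every small $q_{\min}>0$. The domain of the mirror descent method of \cite{BS} thus loses nothing when the training loss replaces the tracking surrogate.

\section{Conclusion}\label{sec:conclusion}

For unrestricted dynamics, saturation is decided by one number, the amount of Gaussian smoothing that makes the terminal loss subharmonic. For SGD on the terminal loss with weight decay, spare budget can be converted into further descent, and saturation holds without convexity.

The second result has limits. It concerns global minimizers, and we do not know whether it extends to local ones. Its constants are not optimized. With $\Delta=2C/b$ for batch size $b$, condition \eqref{eq:horizon} asks for $\lambda\eta T$ of order at least $b^2\rmax$, which exceeds typical training horizons. Finding the shortest horizon that forces saturation remains open.

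\appendix

\section{Proofs of the results in Section~\ref{sec:general}}\label{app:general}

\subsection{Proofs: The critical budget of a terminal loss}

Assume (A1)--(A2) and put $Y:=G_{T-1}(\theta_{T-1})$. This vector has moments of all orders, is independent of $\xi_{T-1}$, and does not depend on $s_{T-1}$. The function $P_sL(x)$ is smooth for $s>0$ and solves $\partial_sP_sL=\frac12\Lap P_sL$. Its derivatives grow polynomially in $x$, locally uniformly in $s$. Hence
\begin{equation}\label{eq:last}
J=\E\,P_{s_{T-1}}L(Y),\qquad \frac{\partial J}{\partial s_{T-1}}=\frac12\,\E\,\Lap P_{s_{T-1}}L(Y).
\end{equation}
At a local minimizer with slack, this derivative must vanish.

\begin{proof}[Proof of Theorem~\ref{thm:critical}(i)]
Slack gives $q_{T-1}<\rho_*(L)$, that is, $s:=s_{T-1}>s_*(L)$. Choose $r\in(0,s)$ with $\Lap P_rL\ge0$.

This function is not identically zero. Otherwise $P_rL$ would be harmonic and bounded below, hence constant by Liouville's theorem. Then $L$ would be constant, because $P_r$ is injective on tempered distributions.

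It follows that $\Lap P_sL=P_{s-r}\Lap P_rL>0$ everywhere, and \eqref{eq:last} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}(ii)]
\emph{Step 1: a good and a bad endpoint.} Write $H(x,s):=P_sL(x)$ and $\underline s:=\eta_{T-1}^2\Delta_{T-1}^2/(2\rmax)$. Feasible schedules have $s_{T-1}\ge\underline s$. Since $\underline s<s_*(L)$, there are a closed ball $U$ and $\delta>0$ with $\partial_sH<0$ on $U\times[\underline s,\underline s+2\delta]$.

As $s\to\infty$, the probability that $x+\sqrt s\,\xi$ lies in a given bounded set tends to zero uniformly in $x$. Coercivity thus gives $\inf_xH(x,s)\to\infty$. So $m(x):=\min_{s\ge\underline s}H(x,s)$ is continuous on $U$, and the minimum is attained at some $s\ge\underline s+2\delta$.

The function $m$ is not constant on $U$. Otherwise $H$ would attain its minimum over $U\times[\underline s,\infty)$ at an interior point. The strong minimum principle for the heat equation would make $H$ constant on $U\times[\underline s,\underline s+2\delta]$, a contradiction.

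Choose $x_1\in U$ minimizing $m$, and write $m_1:=m(x_1)=H(x_1,\bar s)$ with $\bar s>\underline s$. Choose $x_0\in U$ with $m(x_0)>m_1$. Then
\[
\Gamma:=\min\Big\{\min_{U\times[\underline s,\underline s+\delta]}H-m_1,\ 2^{-T}\big(m(x_0)-m_1\big)\Big\}>0 .
\]
We define maps $G_t$ and set $g_t:=(\mathrm{id}-G_t)/\eta_t$. If $T=1$, the choice $G_0\equiv x_1$ proves the claim. Assume $T\ge2$.

\emph{Step 2: the dynamics.} A saturating schedule with $s_{T-1}>\underline s+\delta$ has $\sum_{t\le T-2}q_t\ge\rmax\delta/(\underline s+\delta)$. So there is a constant $A$ such that every such schedule has $s_t\le A^2$ for some $t\le T-2$.

Feasibility also bounds every $s_t$ from below. Hence there is a constant $p$, independent of the maps and of the feasible schedule, which bounds the density of the first coordinate $\theta_t^1$ for all $t\ge1$.

For $N>A+2$, let $Z:=(-\infty,0]\cup[N-A,N+A]$. Take a smooth $\chi:\RR\to[0,1]$ that equals $0$ on $Z$ and $1$ at distance at least $\min\{1,1/(6p)\}$ from $Z$. Then $\Pr(0<\chi(\theta_t^1)<1)\le1/2$ for $t\ge1$. With $e_1$ the first basis vector, set
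\[
G_0\equiv Ne_1,\qquad G_t(x):=N\big(2\chi(x^1)-1\big)e_1\quad(1\le t\le T-2),\qquad G_{T-1}(x):=x_0+\chi(x^1)(x_1-x_0).
\]
The resulting $g_t$ are smooth and globally Lipschitz, and $Y\in U$.

\emph{Step 3: saturating schedules lose at least $\Gamma$.} Let $\pi_t:=\Pr(\chi(\theta_t^1)=0)$. For $1\le t\le T-2$ we have $\pi_{t+1}\ge\pi_t/2$, because a Gaussian centered at $-N$ is negative with probability at least $1/2$.

Now let $0\le t\le T-2$, and suppose $s_t\le A^2$. With probability at least $1/2$ we have $G_t(\theta_t)=\pm Ne_1$. From either point, $\theta_{t+1}^1\in Z$ with probability at least $1/2$. So $\pi_{t+1}\ge1/4$. Suppose instead $s_t\ge4N^2$. Then $\pi_{t+1}\ge\Pr(\xi_t^1\le-1/2)\ge1/4$. In both cases $\pi_{T-1}\ge2^{-T}$, and
\[
J\ge\E\,m(Y)\ge m_1+2^{-T}\big(m(x_0)-m_1\big)\ge m_1+\Gamma .
\]
If $s_{T-1}\le\underline s+\delta$, then $J\ge m_1+\Gamma$ by the definition of $\Gamma$. By the choice of $A$, every saturating schedule therefore has $J\ge m_1+\Gamma$, whatever the value of $N$.

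\emph{Step 4: a better schedule.} Take $s_t=N$ for $t\le T-2$ and $s_{T-1}=\bar s$. This is feasible for large $N$. As $N\to\infty$, $\Pr(\chi(N+\sqrt N\xi^1)=1)\to1$, so $\Pr(Y=x_1)\to1$ and $J\to m_1$. Fix $N$ with $J\le m_1+\Gamma/2$.

The feasible schedules with $J\le m_1+\Gamma/2$ now form a nonempty set. It is bounded, by Step 3 and because $\inf_xH(x,s)\to\infty$. It is closed, because $J$ is continuous by dominated convergence and the feasible set is closed in $\RR^T$. So a global minimizer exists, and $V(\rmax)\le m_1+\Gamma/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:subharmonic}]
If $L$ is subharmonic, so is every $P_sL$, and $s_*(L)=0$. If $s_*(L)=0$, then $L$ is a locally uniform limit of subharmonic functions $P_{s_k}L$ with $s_k\to0$, so it is subharmonic. The rest is Theorem~\ref{thm:critical}.
\end{proof}

\subsection{Proofs: Lipschitz dynamics}

\begin{lemma}\label{lem:shift}
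Assume (A1), and let $g_t$ be $K$-Lipschitz for $t_0\le t<T$. Put
\[
\tau:=\sum_{t=t_0}^{T-1}\eta_t,\qquad I:=2\Big(K+\frac1\tau\Big)^2\sum_{t=t_0}^{T-1}\frac{q_t}{\Delta_t^2}.
\]
For every $v\in\RR^d$ and measurable $\varphi\ge0$,
\begin{equation}\label{eq:shift}
\E\varphi(\theta_T+v)\le e^{I\norm v^2/2}\norm{\varphi(\theta_T)}_{L^2}.
\end{equation}
For every locally Lipschitz $F:\RR^d\to\RR^d$ whose derivative has polynomial growth,
\begin{equation}\label{eq:div}
|\E\operatorname{div}F(\theta_T)|\le\sqrt{dI}\,\norm{F(\theta_T)}_{L^2}.
\end{equation}
\end{lemma}

\begin{proof}
Condition on the maps. Let $v_t=0$ for $t\le t_0$ and $v_{t+1}=v_t+\eta_tv/\tau$ for $t\ge t_0$, so that $v_T=v$. For $t\ge t_0$, the process $\theta_t+v_t$ obeys \eqref{eq:dyn} with $G_t$ replaced by $G_t+b_t$, where
\[
b_t(x):=\eta_t\big(v/\tau+g_t(x)-g_t(x-v_t)\big),\qquad \norm{b_t(x)}\le\eta_t(K+1/\tau)\norm v .
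\]
Comparing Gaussian transition densities gives $\E\varphi(\theta_T+v)=\E[\Lambda\varphi(\theta_T)]$, with
\[
\Lambda:=\prod_{t=t_0}^{T-1}\exp\left(\frac{\ip{b_t(\theta_t)}{\xi_t}}{\sqrt{s_t}}-\frac{\norm{b_t(\theta_t)}^2}{2s_t}\right).
\]
Given the past, each factor has mean $1$ and second moment $\exp(\norm{b_t(\theta_t)}^2/s_t)$. Since $\eta_t^2/s_t=2q_t/\Delta_t^2$, we get $\E\Lambda=1$ and $\E\Lambda^2\le e^{I\norm v^2}$. The Cauchy--Schwarz inequality gives \eqref{eq:shift}, and also
\[
|\E F_i(\theta_T+he_i)-\E F_i(\theta_T)|\le\big(e^{Ih^2}-1\big)^{1/2}\norm{F_i(\theta_T)}_{L^2}.
\]
As $\theta_T$ has a density, $F$ is almost surely differentiable at $\theta_T$. Divide by $h$, let $h\downarrow0$ by dominated convergence, and sum over $i$. A further use of Cauchy--Schwarz yields \eqref{eq:div}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lipschitz}]
Let $u$ have slack. Lower $s_{T-1}$ by an amount $r>0$ so small that the resulting schedule $u'$ still has slack. For $u'$ and $t_0=0$, the hypothesis gives $I<d\lambda^2/C^2$. The field $F=\nabla P_rh$ is Lipschitz and bounded by $C$. By \eqref{eq:last}, the semigroup property and \eqref{eq:div},
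\[
2\frac{\partial J}{\partial s_{T-1}}(u)=\E\,\Lap P_rL(\theta_T(u'))=\lambda d+\E\operatorname{div}F(\theta_T(u'))\ge\lambda d-C\sqrt{dI}>0 .
\]
So $u$ is not a local minimizer.
\end{proof}

\section{Proofs of the results in Section~\ref{sec:training}}\label{app:training}

Throughout this appendix (A3) holds and $\eta K\le1/4$, which \eqref{eq:step} implies. Put
\[
a:=1-\eta\lambda\in[3/4,1),\qquad r_t(\theta):=g_t(\theta)-\lambda\theta,\qquad U_0:=\norm{\theta_0}+C/\lambda .
\]
Then $G_t(\theta)=a\theta-\eta r_t(\theta)$ and $\norm{r_t}\le C$. We write $J_n$ for the objective with horizon $n$. A schedule is feasible exactly when $\sum_t\eta^2/s_t\le d/\zeta^2$.

\subsection{Proofs: The marginal value of privacy}

Unrolling \eqref{eq:dyn} for a schedule $u$ of length $n$ gives
\begin{equation}\label{eq:unroll}
\theta_n=a^n\theta_0+\Xi+\Psi,\qquad \Xi\sim\mathcal N(0,S(u)I_d),\qquad \norm\Psi\le\frac C\lambda,\qquad S(u):=\sum_{t<n}a^{2(n-1-t)}s_t .
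\end{equation}
We shall use $\norm\Xi_{L^4}\le3^{1/4}\sqrt{dS(u)}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:sqrt}
\min_{\rho(u)\le\rmax}dS(u)=\frac{\zeta^2(1-a^n)^2}{\lambda^2},
\end{equation}
attained by the saturating schedule with $q_t\propto a^{n-1-t}$. Finally, (A3) gives
\begin{equation}\label{eq:quad}
\Big|L(\theta)-L(0)-\frac\lambda2\norm\theta^2\Big|\le C\norm\theta .
\end{equation}

\begin{lemma}\label{lem:apriori}
The global minimizers of \eqref{eq:problem} form a nonempty compact set, and every local minimizer satisfies \eqref{eq:kkt}. If $a^T\norm{\theta_0}\le C/\lambda$, every global minimizer $u$ satisfies $dS(u)\le R^2$ and $\norm{\nabla L(\theta_T)}_{L^2}\le\lambda R$.
\end{lemma}

\begin{proof}
The pathwise derivative of $L(\theta_T)$ with respect to $\sqrt{s_t}$ is continuous and at most $(1+\eta K)^T\norm{\xi_t}\norm{\nabla L(\theta_T)}$ in absolute value. By dominated convergence $J$ is $C^1$. Since $\nabla\rho\ne0$, condition \eqref{eq:kkt} follows. By \eqref{eq:unroll} and \eqref{eq:quad}, $J(u)\to\infty$ as $\norm u\to\infty$. The feasible set is closed, so the first claim holds.

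Let $m:=\norm{\theta_T}_{L^2}$ for a global minimizer $u$. Let $m'$ be the same quantity for the schedule attaining \eqref{eq:sqrt}, so that $m'\le(2C+\zeta)/\lambda$. Optimality and \eqref{eq:quad} give $\frac\lambda2m^2-Cm\le\frac\lambda2m'^2+Cm'$. Hence $m\le m'+2C/\lambda\le R-C/\lambda$. It remains to note that $\sqrt{dS(u)}\le\norm{a^T\theta_0+\Xi}_{L^2}\le m+C/\lambda$ and $\norm{\nabla L(\theta_T)}_{L^2}\le\lambda m+C$.
\end{proof}

The next lemma says that an early gradient step can be deleted at exponentially small cost.

\begin{lemma}\label{lem:remove}
Suppose $a^{T-1}U_0\le C/(2\lambda)$. For every feasible schedule $u'$ of length $T+1$ with $dS(u')\le4R^2$, there is a feasible schedule $u''$ of length $T$ with
\[
|J_T(u'')-J_{T+1}(u')|\le11\lambda R^2\left[\frac{\lambda U_0}C\exp\Big(\frac{3dC^2}{\zeta^2}-\lambda\eta(T-1)\Big)\right]^{1/4}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: merging two perturbations.} Set $s_0'':=a^2s_0'+s_1'$ and $s_t'':=s_{t+1}'$ for $t\ge1$. Then $u''$ is feasible and $S(u'')=S(u')$. Realize its first iterate as $\theta_1''=G_0(\theta_0)+a\sqrt{s_0'}\,\xi_0+\sqrt{s_1'}\,\xi_1$. Then
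\[
\norm{\theta_2'-\theta_1''}=\eta\norm{\lambda G_0(\theta_0)+r_1(\theta_1')}\le\eta\big(\lambda\norm{\theta_0}+\tfrac54C\big).
\]
Put $X_0:=\theta_2'$ and $Y_0:=\theta_1''$. As $\eta\lambda\le1/4$, we have $\norm{X_0-Y_0}+2\eta C/a\le U_0$. Both chains have $n:=T-1$ steps left, with the same variances. We give them the same maps, and relabel these steps $j=0,\ldots,n-1$.

\emph{Step 2: reflection coupling.} Let $B$ be a scalar Brownian motion, independent of the maps and of $(X_0,Y_0)$. Write $B_j(v):=B(j+v)-B(j)$ for $v\in[0,1]$. At step $j$, write $G_j(X_j)-G_j(Y_j)=z_je$, with $z_j\ge0$ and $e$ a unit vector. Then $z_j\le a\norm{X_j-Y_j}+2\eta C$.

Orthogonally to $e$, give both chains the same fresh Gaussian noise. Along $e$, drive $X$ by $\sqrt{s_j}B_j$. Drive $Y$ by the opposite increments until $z_j+2\sqrt{s_j}B_j(v)$ first vanishes, and by the same increments afterwards. By the strong Markov property both chains have the correct law. If zero is hit, they coincide from then on. If not, $\norm{X_{j+1}-Y_{j+1}}=z_j+2\sqrt{s_j}B_j(1)$.

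Starting from $U_0$, define
\[
\mathsf U_j(v):=aU_j+\frac{2\eta C}a\,v+2\sqrt{s_j}\,B_j(v),\qquad U_{j+1}:=\mathsf U_j(1).
\]
Work on the event $\{X_n\ne Y_n\}$, and suppose $\norm{X_j-Y_j}+2\eta C/a\le U_j$. Then $z_j\le aU_j$. Hence $\mathsf U_j>0$ on $[0,1]$, and the supposed inequality holds at $j+1$. By induction, all the $\mathsf U_j$ are positive on this event.

\emph{Step 3: the budget pays for the drift.} Let $h(0)=0$, and let $h$ have slope $\eta C/(a\sqrt{s_j})$ on $[j,j+1]$. Let $f:=2a^{-j-1}\sqrt{s_j}$ on $[j,j+1)$. Then
\[
a^{-j-1}\mathsf U_j(v)=U_0+\int_0^{j+v}f\,d(B+h).
\]
Feasibility, Cauchy--Schwarz and $a^n\le1/2$ give
\[
\int_0^n(h')^2=\frac{C^2}{a^2}\sum_j\frac{\eta^2}{s_j}\le\frac{2dC^2}{\zeta^2},\qquad
\int_0^nf^2\ge\frac{4\zeta^2}d\Big(\frac{a^{-n}-1}\lambda\Big)^2\ge\frac{\zeta^2a^{-2n}}{d\lambda^2}.
\]
Let $p_0$ be the probability that $U_0+\int_0^\cdot f\,dB$ stays positive on $[0,n]$. By the reflection principle,
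\[
p_0\le U_0\Big(\int_0^nf^2\Big)^{-1/2}\le\frac{\lambda U_0\sqrt d}\zeta\,a^n .
\]
Let $p:=\Pr(X_n\ne Y_n)$. The Cameron--Martin density of the shift by $h$ has second moment $\exp\int_0^n(h')^2$. By Cauchy--Schwarz and the inequality $x\le e^{x^2}$ at $x=C\sqrt d/\zeta$,
\[
p^2\le e^{2dC^2/\zeta^2}p_0\le\frac{\lambda U_0}C\exp\Big(\frac{3dC^2}{\zeta^2}-\lambda\eta n\Big).
\]

\emph{Step 4: comparing the losses.} By \eqref{eq:quad}, $|L(\theta)-L(0)|\le\frac\lambda2(\norm\theta+C/\lambda)^2$. For either terminal state $\theta$, \eqref{eq:unroll} and $C/\lambda\le R/5$ therefore give
\[
\norm{L(\theta)-L(0)}_{L^2}\le\tfrac\lambda2\big(3C/\lambda+2\cdot3^{1/4}R\big)^2\le\tfrac{11}2\lambda R^2 .
\]
Hence $|\E L(X_n)-\E L(Y_n)|\le11\lambda R^2\sqrt p$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
All three terms on the right of \eqref{eq:horizon} are positive. Thus $a^{T-1}U_0\le C/(2\lambda)$, and Lemmas~\ref{lem:apriori} and~\ref{lem:remove} apply. Let $u$ be a global minimizer with multiplier $\mu$. Put $\gamma:=\E\norm{\nabla L(\theta_T)}^2$, so that $\sqrt\gamma\le KR$.

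\emph{Step 1: the final gradient is not too small.} Let $w:=\lfloor1/(2\eta K)\rfloor$, so that $1/4\le w\eta K\le1/2$. We have $w<T$, because $K\eta(T-1)\ge\log2$. Put
\[
W:=\{T-w,\ldots,T-1\},\qquad \rho_W:=\sum_{t\in W}q_t,\qquad \ell^2:=\frac{d\Delta^2}{2K^2\rho_W}.
\]
Cauchy--Schwarz gives $d\sum_Ws_t\ge(w\eta K)^2\ell^2\ge\ell^2/16$. Also $a^w\ge1-w\eta\lambda\ge1/2$, so $R^2\ge dS(u)\ge\ell^2/64$. Together with $\rho_W\le\rmax$, this yields
\[
\zeta/K\le\ell\le8R .
\]
Lemma~\ref{lem:shift} with $t_0=T-w$ has $I\le25d/\ell^2$. We use it in two ways.

First take $\norm v=2C/\lambda$. For every $x$, $\norm{\nabla L(x+v)}+\norm{\nabla L(x-v)}\ge2\lambda\norm v-2C=2C$. So \eqref{eq:shift} gives
\[
C\le\exp\Big(\frac{50\,dK^2C^2}{\lambda^2\zeta^2}\Big)\sqrt\gamma .
\]
Next take $F:=\nabla^2L\,\nabla L$. Almost everywhere,
\[
\operatorname{div}F\ge\norm{\nabla^2L}_F^2-dM\norm{\nabla L}\ge d\kappa^2-2dM\norm{\nabla L}.
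\]
Since $\norm F\le K\norm{\nabla L}$, \eqref{eq:div} gives $\kappa^2\le(2M+5K/\ell)\sqrt\gamma$. Using $\ell\le8R$ in both estimates, we obtain
\begin{equation}\label{eq:gamma}
\sqrt\gamma\ge\alpha K\ell\ge\alpha\zeta .
\end{equation}

\emph{Step 2: freeing budget.} Let $W':=\{t\in W:q_t\ge\rho_W/(2w)\}$ and $\rho':=\sum_{W'}q_t$. Then
\[
\rho'\ge\frac{\rho_W}2,\qquad d\sum_{t\in W'}s_t\le\frac{dw^2\eta^2\Delta^2}{\rho_W}\le\frac{\ell^2}2 .
\]
Set
\[
\delta:=\frac{4\eta Kd\Delta^2}\gamma,\qquad \varepsilon:=\frac\delta{\rho'}\le\frac{16\eta K^3\ell^2}\gamma\le\frac{16\eta K}{\alpha^2}\le\frac12 .
\]
Let $u^\varepsilon$ be $u$ with $u_t$ multiplied by $(1+\varepsilon)^2$ for $t\in W'$. As $1-(1+\varepsilon)^{-2}\ge\varepsilon$ on $[0,1/2]$, we have $\rho(u^\varepsilon)\le\rho(u)-\delta$.

Run $u^\varepsilon$ with the same maps and innovations as $u$, and call its iterates $\theta_t^\varepsilon$. Put
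\[
D_t:=\theta_t^\varepsilon-\theta_t,\qquad Z_t:=\partial_\varepsilon\theta_t^\varepsilon\big|_{\varepsilon=0},\qquad E_t:=D_t-\varepsilon Z_t,\qquad N:=\max_t\Big\|\sum_{j\in W',\,j<t}\sqrt{s_j}\,\xi_j\Big\| .
\]
The first three vanish for $t\le T-w$. Doob's $L^4$ inequality gives $\norm{N^2}_{L^2}\le\frac{16}9\sqrt3\,\frac{\ell^2}2\le2\ell^2$. Summing the recursions over $W$,
\[
\max_t\norm{D_t}\le\varepsilon N+w\eta K\max_t\norm{D_t},\qquad
\max_t\norm{E_t}\le w\eta\Big(K\max_t\norm{E_t}+\frac M2\max_t\norm{D_t}^2\Big).
\]
Hence $\norm{D_T}\le2\varepsilon N$ and $\norm{E_T}\le2M\varepsilon^2N^2/K$. By \eqref{eq:kkt},
\[
\E\ip{\nabla L(\theta_T)}{Z_T}=\sum_{t\in W'}2u_t\,\partial_{u_t}J(u)=2\mu\rho'.
\]
The inequality $L(\theta_T^\varepsilon)\le L(\theta_T)+\ip{\nabla L(\theta_T)}{\varepsilon Z_T+E_T}+\frac K2\norm{D_T}^2$ now gives
\begin{equation}\label{eq:free}
J_T(u^\varepsilon)\le J_T(u)+2\mu\delta+4(K+MR)\varepsilon^2\ell^2 .
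\end{equation}
Moreover,
\begin{equation}\label{eq:gammaeps}
\E\norm{\nabla L(\theta_T^\varepsilon)}^2\ge\frac\gamma2-K^2\E\norm{D_T}^2\ge\frac\gamma2-8K^2\varepsilon^2\ell^2 .
\end{equation}

\emph{Step 3: adding a step.} Append to $u^\varepsilon$ a step of charge $\delta$, and call the result $u'$. It is feasible and has length $T+1$. The new variance $s=\eta^2\Delta^2/(2\delta)$ satisfies $ds=\eta\gamma/(8K)$. For every $x$,
\[
\E L\big(G_T(x)+\sqrt s\,\xi_T\big)\le L(x)-\frac\eta2\norm{\nabla L(x)}^2+\frac K2\big(\eta^2\nu^2+ds\big).
\]
Combining this with \eqref{eq:free}, \eqref{eq:gammaeps} and $\eta K\le1/4$,
\[
J_{T+1}(u')\le J_T(u)+2\mu\delta-\frac{\eta\gamma}4+\frac{\eta\gamma}{16}+5(K+MR)\varepsilon^2\ell^2+\frac{K\eta^2\nu^2}2 .
\]
By \eqref{eq:step} and \eqref{eq:gamma},
\[
5(K+MR)\varepsilon^2\ell^2\le\frac{1280(K+MR)\eta^2\gamma}{\alpha^6}\le\frac{\eta\gamma}{16},\qquad \frac{K\eta^2\nu^2}2\le\frac{\eta\gamma}{32}.
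\]
Therefore $J_{T+1}(u')\le J_T(u)+2\mu\delta-3\eta\gamma/32$.

\emph{Step 4: restoring the horizon.} We have $dS(u')\le\frac94R^2+\frac1{32}R^2\le4R^2$. Lemma~\ref{lem:remove}, \eqref{eq:horizon} and \eqref{eq:gamma} provide a feasible $u''$ of length $T$ with
\[
J_T(u'')\le J_{T+1}(u')+\frac{\eta\alpha^2\zeta^2}{32}\le J_T(u)+2\mu\delta-\frac{\eta\gamma}{16}.
\]
Since $u$ is a global minimizer, $\mu\ge\eta\gamma/(32\delta)=\gamma^2/(128Kd\Delta^2)$. Inserting $\gamma\ge\alpha^2\zeta^2$ gives \eqref{eq:price}. In particular $\mu>0$, and \eqref{eq:kkt} forces $\rho(u)=\rmax$.
\end{proof}

\subsection{Proofs: Saturation at every budget}

Conditions \eqref{eq:step}--\eqref{eq:horizon} degenerate as $\zeta\to0$ and as $\zeta\to\infty$. Proposition~\ref{prop:lipschitz} handles large $\zeta$, and the following lemma handles small $\zeta$.

\begin{lemma}\label{lem:anneal}
For every $\varepsilon>0$ there are $\hat\eta,\hat\zeta,\hat\tau>0$ such that $V(\rmax)\le\min L+\varepsilon$ whenever $\eta\le\hat\eta$, $\zeta\le\hat\zeta$ and $\eta T\ge\hat\tau$.
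\end{lemma}

\begin{proof}
By Laplace's principle, there is $\beta>0$ for which the probability measure $\pi\propto e^{-\beta L}$ satisfies $\int L\,d\pi\le\min L+\varepsilon/3$. This measure is invariant for the diffusion $dX_t=-\nabla L(X_t)\,dt+\sqrt{2/\beta}\,dB_t$ in $\RR^d$.

The field $\nabla L$ is Lipschitz, and $\ip{x-y}{\nabla L(x)-\nabla L(y)}\ge\frac\lambda2\norm{x-y}^2$ for $\norm{x-y}\ge4C/\lambda$. Under these two conditions, \cite[Corollary 2]{eberle} gives constants $c,c'>0$ with
\[
\mathcal W_1(\operatorname{law}X_t,\pi)\le c'e^{-ct}\,\mathcal W_1(\operatorname{law}X_0,\pi),
\]
where $\mathcal W_1$ is the $L^1$ Wasserstein distance.

Consider initial laws with $\norm{X_0}_{L^4}\le4C/\lambda$. The analogue of \eqref{eq:unroll} bounds $\norm{X_t}_{L^4}$ uniformly over these laws and over $t$. Since $|L(x)-L(y)|\le\norm{x-y}(C+\lambda\norm x+\lambda\norm y)$, Cauchy--Schwarz bounds $|\E L(X_t)-\int L\,d\pi|$ by a constant times $\mathcal W_1(\operatorname{law}X_t,\pi)^{1/2}$. So there is $\tau>0$ with $\E L(X_t)\le\min L+2\varepsilon/3$ for all $t\ge\tau$ and all such initial laws.

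Let $\eta\le1$ and $n:=\lceil\tau/\eta\rceil$. On the first $T-n$ steps, use the schedule attaining \eqref{eq:sqrt} for the budget $\rmax/2$. If $\zeta\le C$ and $\eta T$ is large enough, \eqref{eq:unroll} gives $\norm{\theta_{T-n}}_{L^4}\le(2+3^{1/4}\sqrt2)C/\lambda\le4C/\lambda$. On the last $n$ steps, take $s_t=2\eta/\beta$. Their total charge is $n\eta\beta\Delta^2/4$, which is at most $\rmax/2$ if $\zeta^2\le d/(\beta(\tau+1))$.

These last steps are the Euler scheme for $X$ started at $\theta_{T-n}$, perturbed by the batch errors $\eta(g_t-\nabla L)(\theta_t)$. Drive the scheme and the diffusion by the same Brownian motion. The batch errors are martingale differences, so their partial sums have $L^2$ norm at most $\eta\nu\sqrt n$. Each one-step discretization error has $L^2$ norm $O(\eta^{3/2})$. As $n\eta\le\tau+1$, Gronwall's inequality gives $\norm{\theta_T-X_{n\eta}}_{L^2}=O(\sqrt\eta)$, with a constant independent of $T$ and $\zeta$. Hence $J\le\min L+2\varepsilon/3+O(\sqrt\eta)$, which proves the lemma.
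\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:training}]
Let $\zeta$ range over a compact subset of $(0,\infty)$. Then $R$ is bounded and $\alpha$ is bounded away from zero. So there are $\bar\eta\le\min\{1/e,1/(4K)\}$ and $\bar\tau$ such that $\eta\le\bar\eta$ and $\eta T\ge\bar\tau\log(1/\eta)$ imply \eqref{eq:step}--\eqref{eq:horizon} on the whole range. Theorem~\ref{thm:price} gives saturation there. This proves (i), and reduces (ii) to large and to small $\zeta$.

If $\zeta\ge2CK/\lambda$ and $\eta T\ge1/K$, Proposition~\ref{prop:lipschitz} gives saturation.

For small $\zeta$ we use the absence of flat critical points. On the compact set where $L$ is minimal, $\nabla^2L$ is positive semidefinite and nonzero, so its trace is positive. By continuity and coercivity, there are $c_1,\varepsilon_1>0$ with $\Lap L\ge c_1$ on $\{L\le\min L+\varepsilon_1\}$. Since $\Lap L\ge-dK$ everywhere,
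\[
\Lap L\ge c_1-c_2(L-\min L)\quad\text{on }\RR^d,\qquad c_2:=\frac{c_1+dK}{\varepsilon_1}.
\]
Apply Lemma~\ref{lem:anneal} with $\varepsilon=c_1/(2c_2)$. In its range of parameters, \eqref{eq:last} shows that every global minimizer has
\[
2\frac{\partial J}{\partial s_{T-1}}=\E\,\Lap L(\theta_T)\ge\frac{c_1}2>0,
\]
and therefore saturates. Taking the most restrictive step and horizon thresholds of the three ranges proves the uniformity in (ii).

Finally, suppose $V(\rho_1)=V(\rho_2)$ with $\rho_1<\rho_2$. A global minimizer for $\rho_1$ would then be a global minimizer with slack for $\rho_2$, which is impossible. As $V$ is nonincreasing, it is strictly decreasing.
\end{proof}

\begin{thebibliography}{99}

\bibitem{abadi} M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar, and L.~Zhang. Deep learning with differential privacy. \emph{ACM CCS}, 2016.

\bibitem{AC} J.~M. Altschuler and S.~Chewi. Shifted composition II: shift Harnack inequalities and curvature upper bounds. arXiv:2401.00071.

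\bibitem{alvim} M.~S. Alvim, N.~Fernandes, A.~McIver, C.~Morgan, and G.~H. Nunes. A novel analysis of utility in privacy pipelines, using Kronecker products and quantitative information flow. \emph{ACM CCS}, 2023.

\bibitem{BS} U.~Biccari and Y.~Song. When to spend privacy: optimal allocation in private learning. arXiv:2610.39954, 2026.

\bibitem{bun} M.~Bun and T.~Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. \emph{Theory of Cryptography Conference}, 2016.

\bibitem{eberle} A.~Eberle. Reflection couplings and contraction rates for diffusions. \emph{Probab. Theory Related Fields} 166 (2016). arXiv:1305.1233 (numbering as in this version).

\bibitem{EM} A.~Eberle and M.~B. Majka. Quantitative contraction rates for Markov chains on general state spaces. \emph{Electron. J. Probab.} 24 (2019).

\bibitem{gao} X.~Gao, Z.~Q. Xu, and X.~Y. Zhou. State-dependent temperature control for Langevin diffusions. arXiv:2011.07456.

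\bibitem{hong} J.~Hong, Z.~Wang, and J.~Zhou. Dynamic privacy budget allocation improves data efficiency of differentially private gradient descent. \emph{ACM FAccT}, 2022.

\bibitem{LR} T.~Lindvall and L.~C.~G. Rogers. Coupling of multidimensional diffusions by reflection. \emph{Ann. Probab.} 14 (1986).

\bibitem{pontryagin} L.~S. Pontryagin, V.~G. Boltyanskii, R.~V. Gamkrelidze, and E.~F. Mishchenko. \emph{The Mathematical Theory of Optimal Processes}. Interscience, 1962.

\bibitem{RRT} M.~Raginsky, A.~Rakhlin, and M.~Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. \emph{COLT}, 2017.

\bibitem{song} S.~Song, T.~Steinke, O.~Thakkar, and A.~Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. \emph{AISTATS}, 2021.

\bibitem{wang} F.-Y. Wang. Integration by parts formula and shift Harnack inequality for stochastic equations. \emph{Ann. Probab.} 42 (2014).

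\end{thebibliography}

\end{document}
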